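\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Memory Price of Channel Diversity in Wireless Femto-caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When caching helpers store whole files, diversity order $d\ge2$ costs $d$ copies of a file. This paper asks what it costs when helpers may store individual segments. A file of $L$ uncoded segments is delivered in $L$ independently Rayleigh-faded slots, in an order that adapts to the current channel state, and the base station sends the uncached segments. We prove that the diversity order of the bit error rate (BER) is $\min_k ka_k$, where $a_k$ is the number of sources of the $k$th most replicated segment. Hence, with at least $d$ helpers and $L\ge d-1$, order $d$ costs exactly $\sum_{k<d}\lceil d/k\rceil\sim d\ln d$ cached segments, however long the file is. A greedy placement minimizes the order of the average BER at high signal-to-noise ratio (SNR). It also attains the optimal leading constant when memory, rather than the number of helpers, is the bottleneck. If the user can predict the channel $\ell$ slots ahead, and there are at least $6d$ helpers and segments, the price becomes $d\ln^+(d/(\ell+1)^2)+O(d)$.
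\end{abstract}

\section{Introduction}
Femto-caching stores popular files at helpers close to the users \cite{femto}. Under fading, the helpers' memory has two competing uses. Storing different files keeps more requests away from the base station (BS), which is called \emph{file diversity}. Storing one file several times lets the user choose the strongest link, which is called \emph{channel diversity}.

Song, Song and Choi \cite{ssc} formulated this tradeoff in terms of the average BER of a cluster. They gave a greedy placement algorithm and found that at high SNR the most popular files are cached twice, the next ones once, and the others not at all. Related tradeoffs were obtained for randomly located helpers with channel selection \cite{cc} and with cooperative transmission \cite{cqc}. In \cite{clqk}, a cached file is either fully replicated or split without overlap. Liu and Tao \cite{lt} interpolated between these options by storing every piece of a file at $t$ nodes. On a channel that is constant during delivery, this gives diversity order $t$, inversely proportional to the number of cached files. Storage allocation for a coded file at high and low SNR was studied in \cite{hc}. For servers with exponential download times, \cite{jinan} considered fragments with a common replication factor and gave heuristics for the download order.

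In the uncoded schemes of \cite{ssc,lt}, each further unit of diversity takes another file's worth of memory. In the model of \cite{ssc}, however, a file spans many coherence periods, and the helper is selected on the instantaneous channel. The user could equally well select \emph{which part of the file} to fetch in each period. A few heavily replicated segments could then be held in reserve for the periods in which the other segments are unreachable. To our knowledge, the resulting question has not been considered: \emph{how much memory does a given diversity order actually require?}

We answer it for uncoded segments, independent Rayleigh block fading, and delivery without idle slots. High-SNR statements keep all other parameters fixed. The contributions are the following.
\begin{itemize}
\item We find the order of the high-SNR BER of every placement under its best delivery policy, including a power of $\ln\mathrm{SNR}$. This gives the exact tradeoff between the number of files and their diversity orders. With at least $d$ helpers and $d-1$ segments, the price of order $d$ is Dirichlet's divisor sum at $d-1$, plus $d-1$. This is about $d\ln d$ \emph{segments} instead of $d$ \emph{files}.
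\item We give a placement of the whole library that is order-optimal at high SNR. Its leading constant is optimal too, unless all files reach the limit set by the number of helpers. The doubly caching placement of \cite{ssc} is the case of one segment per file. We also find the limiting optimum for long files at fixed SNR.
\item With at least $6d$ helpers and segments, we determine the price under $\ell$-slot channel prediction up to an additive $O(d)$. A horizon of order $\sqrt d$ is necessary and sufficient to remove the factor $\ln d$.
\end{itemize}

Several of our tools are classical. The delivery rule combines rarest-first priority \cite{cohen} with the stopping thresholds of the Cayley--Moser problem \cite{moser}. Related dynamic programs appear in sequential assignment \cite{dlr} and in deadline scheduling over fading channels \cite{lj}. Matching was used to obtain diversity from channels that are all known at once in \cite{bai}.

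Sections \ref{s:model} and \ref{s:form} describe the model and the problem. Section \ref{s:opt} derives the price of diversity, and Section \ref{s:char} optimizes the placement of the library. Section \ref{s:pred} treats prediction. Examples and conclusions follow in Sections \ref{s:num} and \ref{s:con}, and the proofs are in the appendices.

\section{System Model}\label{s:model}
As in \cite{ssc}, one user is served by helpers $1,\dots,N$ and by a BS, which has index $0$. File $i\in\{1,\dots,F\}$ is requested with probability $q_i$, where $q_1\ge\dots\ge q_F>0$. The Zipf law $q_i\propto i^{-\gamma}$ is one example.

A \emph{slot} is one coherence period, and a \emph{segment} is the data sent in one slot. Each file has $L$ segments, and each helper can store $C$ uncoded segments. The SNRs $X_{j,t}$ of transmitter $j$ in slot $t$ are independent exponential variables. Their mean is $\rho$ for a helper and $\rho/\beta$ for the BS, where $\beta\ge1$. A segment received at SNR $x$ has BER $\eps(x)=Q(\sqrt{2x})$.

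Fix a file, and let $n_k$ be the number of helpers that store its $k$th segment. We label the segments so that $n_1\ge\dots\ge n_L$. The \emph{source set} $S_k$ consists of these $n_k$ helpers if $n_k\ge1$, and equals $\{0\}$ if $n_k=0$. We write $a_k=|S_k|=\max\{n_k,1\}$.

Delivery takes exactly $L$ slots, so the user can neither wait out a fade nor ask for a retransmission. In each slot, the user observes the current SNRs, chooses an undelivered segment, and receives it from its strongest source. The choice may depend on the past and may be randomized. Except in Section \ref{s:pred}, it cannot depend on future SNRs. If all segments of a file have the same source set, its BER is that of \cite{ssc}.

Unless stated otherwise, asymptotic notation refers to $\rho\to\infty$ with $N,F,L,C,\beta$ and the $q_i$ fixed. We write $\ln^+x=\max\{\ln x,0\}$.

\section{Problem Formulation}\label{s:form}
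Let $Z_t(S)=\eps(\max_{j\in S}X_{j,t})$. We omit $t$ when only the distribution matters. If $\sigma(t)$ is the segment sent in slot $t$, the least BER of the file is $V/L$, where
\begin{equation}
V=\min_{\text{policies}}\ \E\sum_{t=1}^L Z_t(S_{\sigma(t)}).
\end{equation}
The \emph{diversity order} of the file is $\lim_{\rho\to\infty}-\ln V/\ln\rho$. Writing $V_i$ for the value of file $i$, the placement problem is
\begin{equation}
\mathbf{P}:\quad \bar p^{\,*}=\min\ \frac1L\sum_{i=1}^F q_iV_i\quad\text{subject to at most $C$ segments per helper.}
\end{equation}

The value $V$ is given by a dynamic program over all subsets of the segments. We compare it with a one-segment problem. For a source set $S$, put
\begin{equation}\label{e:w}
w_0(S)=\infty,\qquad w_k(S)=\E\min\{Z(S),w_{k-1}(S)\}.
\end{equation}
By backward induction, $w_k(S)$ is the least expected BER of one segment that may be sent in any of $k$ slots.

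\section{Optimal Delivery and the Price of Diversity}\label{s:opt}
Algorithm \ref{alg} offers each slot to the least replicated segment first. A segment treats every undelivered segment of lower index as one further chance to be sent. Since $w_0=\infty$, exactly one segment is sent in every slot.

\begin{algorithm}
\caption{Rarest-First Threshold Delivery}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,L$}
\For{each undelivered segment $k$, in decreasing order of $k$}
\State $j\gets$ number of undelivered segments with index below $k$
\State \textbf{if} $Z_t(S_k)\le w_j(S_k)$ \textbf{then} send segment $k$ and go to the next slot
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For positive integers $k$ and $a$, define
\begin{equation}\label{e:W}
W(k,a)=\frac{\Gamma(a+\frac12)}{2\sqrt\pi}\,\frac{\left[(k-1)!\,(a\ln\rho)^{k-1}\right]^a}{\rho^{ka}}.
\end{equation}

\begin{lemma}\label{l:stop}
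Let $S$ be a source set of size $a$. Put $b=\beta$ if $S=\{0\}$ and $b=1$ otherwise, and write $Z=Z(S)$ and $w_k=w_k(S)$. For every $k\ge1$:
\begin{enumerate}
\item[(a)] $w_k\sim b^kW(k,a)$.
\item[(b)] $\Pr(Z>w_k)\sim w_{k+1}/w_k$ and $\E[Z;\,Z\le w_k]=o(w_{k+1})$.
\item[(c)] For $t\ge k$, let $U(t,k)$ be the least expected sum of $Z$ over $t-k+1$ slots chosen causally out of $t$. Then $U(t,k)\sim\binom tk w_k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{a:stop}.
\end{IEEEproof}

\begin{theorem}[BER of an Arbitrary Placement]\label{t:ber}
Let $d=\min_{1\le k\le L}ka_k$, and let $\kappa$ be the largest index attaining the minimum. Then
\begin{equation}\label{e:order}
V=\Theta\!\left(\rho^{-d}(\ln\rho)^{d-a_\kappa}\right),
\end{equation}
so the diversity order is $d$. More precisely, let $m$ be the largest index such that $S_\kappa,\dots,S_m$ are all contained in $S_\kappa$. Then
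\begin{equation}\label{e:sandwich}
w_\kappa(S_\kappa)\le V\le\left(\binom m\kappa+o(1)\right)w_\kappa(S_\kappa),
\end{equation}
and Algorithm \ref{alg} satisfies the upper bound. If $S_\kappa=\{0\}$, then $V\sim\binom L\kappa\beta^\kappa W(\kappa,1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{a:ber}.
\end{IEEEproof}

The product $ka_k$ counts fades. When $k$ slots remain, some pending segment has at most $a_k$ sources, and $ka_k$ fades leave it no good slot. Conversely, Algorithm \ref{alg} gives segment $k$ a total of $k$ chances. Only the numbers of copies enter \eqref{e:order}. Which helpers hold them affects just the constant.

\begin{theorem}[Exact Price of Diversity]\label{t:price}
Define
\begin{equation}
A_L(d)=\sum_{k=1}^{\min\{L,\,d-1\}}\left\lceil\frac dk\right\rceil.
\end{equation}
For positive integers $d_1,\dots,d_F$, a placement giving each file $i$ diversity order at least $d_i$ exists if and only if
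\begin{equation}\label{e:region}
\max_i d_i\le N\qquad\text{and}\qquad\sum_{i=1}^F A_L(d_i)\le NC.
\end{equation}
For $L\ge d-1$, the price does not depend on $L$:
\begin{equation}\label{e:div}
A_L(d)=d-1+\sum_{n=1}^{d-1}\tau(n)=d\ln d+2\gamma_{\rm E}\,d+O(\sqrt d)\qquad(d\to\infty).
\end{equation}
Here $\tau(n)$ is the number of divisors of $n$, and $\gamma_{\rm E}$ is Euler's constant.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{a:price}.
\end{IEEEproof}

In particular, $\bar p^{\,*}$ has diversity order $\max\{d\le N:FA_L(d)\le NC\}$. Consider the memory of \cite{ssc}, where $C=L$ and $F>N$. Every whole-file placement leaves a file to the BS, so its average BER has diversity order one. With the same memory, segment placement gives \emph{all} files order $N$ once $L\ge FA_L(N)/N$.

The saving does not rely on the BS. If every segment must be cached and $L\ge d-1$, Theorem \ref{t:ber} gives the price $\sum_{k\le L}\lceil d/k\rceil=L+\sum_{n<d}\tau(n)$ for $d\le N$, compared with $dL$ for uniform replication.

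\begin{remark}
The reordering is compatible with streaming. Let the playback order be $L,L-1,\dots,1$, so that the replicated segments form the end of the video. Under Algorithm \ref{alg}, a segment is late by at most the number of slots it declines. By Lemma \ref{l:stop}, it declines $d$ or more slots with probability at most $\rho^{-d+o(1)}$. A playout delay of $d-1$ slots therefore preserves diversity order $d$.
\end{remark}

\section{Characterization of Optimal Caching Placement}\label{s:char}
\subsection{High SNR}
Theorem \ref{t:ber} ranks all possible uses of an additional copy.

\begin{definition}[Levels]
A \emph{level} is a pair $(k,a)$ of positive integers with $k\le L$. Levels are ordered by increasing $ka$, and ties are ordered by increasing $a$. A file \emph{clears} the level $(k,a)$ if $n_k\ge a+1$.
\end{definition}

For $L\ge4$, the order begins
\[
(1,1),\ (2,1),\ (1,2),\ (3,1),\ (1,3),\ (4,1),\ (2,2),\ (1,4),\ \dots
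\]
By \eqref{e:W}, the value of $W$ at each level is negligible compared with its value at any earlier level. By Theorem \ref{t:ber}, the BER of a file has the order of $W$ at the first level that the file does not clear.

The \emph{greedy placement} goes through the levels in order and clears each of them for all $F$ files. Level $(k,a)$ takes two further copies per file if $a=1$, and one otherwise. The procedure stops when it reaches $(1,N)$, which no file can clear, or an earlier level that the remaining memory cannot clear for all files. Let $(\kappa,a)$ be the level at which it stops, and let $R$ be the unused part of the total memory $NC$. These $R$ copies are spent as specified below. Finally, all copies are listed file by file and segment by segment, and are dealt to the helpers in cyclic order, as in the wrap-around rule of \cite{mcn}.

\begin{theorem}[Optimality of the Greedy Placement]\label{t:greedy}
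If $(\kappa,a)=(1,N)$, then $\bar p^{\,*}=\Theta(\rho^{-N})$, and the greedy placement attains this order without the remaining copies. Otherwise, the following statements hold.
\begin{enumerate}
\item[(a)] If $a\ge2$, then
\begin{equation}
\bar p^{\,*}\sim\frac{W(\kappa,a)}L\sum_{i>R}q_i .
\end{equation}
This is attained by adding one copy of segment $\kappa$ for files $1,\dots,R$.
\item[(b)] If $a=1$, put $\theta=\binom L\kappa\beta^\kappa$. Then
\begin{equation}\label{e:doubly}
\bar p^{\,*}\sim\frac{W(\kappa,1)}L\ \min_u\Bigg\{\sum_{u<i\le R-u}q_i+\theta\sum_{i>R-u}q_i\Bigg\},
\end{equation}
where $u$ ranges over the integers with $\max\{R-F,0\}\le u\le R/2$. For a minimizing $u$, this is attained by caching segment $\kappa$ twice for files $1,\dots,u$ and once for files $u+1,\dots,R-u$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{a:greedy}.
\end{IEEEproof}

Passing from $u-1$ to $u$ changes the braces in \eqref{e:doubly} by $(\theta-1)q_{R-u+1}-q_u$, which is nondecreasing in $u$. Thus $u=\lfloor R/2\rfloor$ is optimal if $\theta\le2$. For $\theta>2$ and Zipf popularity, the step to $u$ is worthwhile exactly when
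\begin{equation}
\gamma\ge\frac{\ln(\theta-1)}{\ln(R-u+1)-\ln u}.
\end{equation}
If $L=C=1$ and $2\le N<F$, then $R=N$ and $\theta=\beta$, and we recover the limiting form of \cite[Propositions 4 and 5]{ssc}. Doubly caching is therefore the first stage of the greedy placement, and it recurs at each level $(\kappa,1)$ with $\beta$ replaced by $\binom L\kappa\beta^\kappa$.

\subsection{Long files at fixed SNR}
The constants above depend on $L$, so we also record the opposite limit. It follows from a standard fluid argument, of the kind used in \cite{gvr}. Let $C=ML$ for a positive integer $M$. The BER saved in one slot by using the strongest helper instead of the BS is
\[
\Delta=Z(\{0\})-Z(\{1,\dots,N\}).
\]
Let $\mu\ge0$ be the smallest number with $\sum_i\Pr(q_i\Delta>\mu)\le NM$, and put
\begin{equation}
x_i=\Pr(q_i\Delta>\mu),\qquad \bar p_\infty=\E Z(\{0\})-\sum_{i=1}^F\E[q_i\Delta;\,q_i\Delta>\mu].
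\end{equation}

\begin{proposition}[Long Files]\label{p:long}
For every $L$, we have $\bar p^{\,*}\ge\bar p_\infty$. Let each helper store $\lfloor x_iL/N\rfloor$ segments of file $i$, with no segment stored twice. As $L\to\infty$ with $\rho,\beta,N,F,M$ and the $q_i$ fixed, this placement has average BER $\bar p_\infty+O(L^{-1/2})$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{a:long}.
\end{IEEEproof}

\section{Caching with Channel Prediction}\label{s:pred}
The factor $\ln d$ in \eqref{e:div} arises because the user does not know which sources will fade next. Suppose now that in slot $t$ the user also knows the SNRs of slots $t+1,\dots,t+\ell$. For a single file, let $A^{(\ell)}(d)$ be the least number of copies $\sum_kn_k$ for which some placement and policy give $V\le\rho^{-d+o(1)}$. No per-helper limit is imposed in this definition.

\begin{theorem}[Price of Diversity with Prediction]\label{t:pred}
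Let $d\ge2$, $\ell\ge0$ and $N,L\ge6d$. Then
\begin{equation}
\max\left\{d-1,\ d\ln^+\frac d{(\ell+1)^2}\right\}\le A^{(\ell)}(d)\le d\ln^+\frac d{(\ell+1)^2}+18d.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{a:pred}.
\end{IEEEproof}

As $d$ grows, the price is linear in $d$ if and only if $\ell=\Omega(\sqrt d)$. The square has a simple explanation. A user who sees fades coming can rescue $\ell$ threatened segments before they begin. A harmful pattern can overcome this by threatening $\ell+1$ segments in its first slot, $\ell$ in its second, and so on, which takes about $\ell^2/2$ additional blockings. The upper bound shows that a suitable placement and policy force a cost of this order.

\begin{remark}
Coding also removes the logarithm. Suppose that segments are long enough to be symbols of a systematic $[L+d-1,L]$ maximum distance separable code, and store its $d-1$ parity segments at distinct helpers. Call a link faded if its SNR is below $d\ln\rho$. The user listens to the BS unless it is faded, and otherwise to an unused, unfaded helper. If this first fails after $j$ helpers have been used, there have been at least $j+1+(d-1-j)=d$ fades. A union bound over fade patterns and received bits gives BER at most $\rho^{-d+o(1)}$.
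\end{remark}

\section{Numerical Results}\label{s:num}
We evaluate the formulas for the default cluster of \cite{ssc}, which has $N=10$, $F=20$, $\gamma=0.6$, $\beta=5$ dB and one file of memory per helper ($C=L$). No simulation is involved.

\subsection{Price of diversity}
Table \ref{tab} follows from Theorem \ref{t:price}. Although the cluster can hold only half of the library, $64$ segments per file suffice to give all twenty files diversity order ten.

\begin{table}[h]
\caption{Price of diversity for $N=10$, $F=20$ and $C=L$}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|c|}
\hline
Diversity order $d$&2&3&4&5&6&7&8&9&10\\\hline
Cached segments per file, $L\ge d-1$&2&5&8&12&15&20&23&28&32\\\hline
Least $L$ giving all files order $d$&4&10&16&24&30&40&46&56&64\\\hline
\end{tabular}
\end{table}

\subsection{Optimal placement at high SNR}
For $L=15$, the greedy placement stops at level $(1,3)$ with $R=10$. The ten most popular files receive the copy numbers $(4,2,2,0,\dots,0)$, and the others receive $(3,2,2,0,\dots,0)$. Theorem \ref{t:greedy} gives $\bar p^{\,*}\sim\frac1{16}\rho^{-3}\sum_{i>10}q_i\approx0.019\rho^{-3}$.

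\subsection{Comparison with whole-file placement}
Let $\rho=15$ dB, so that the BS has mean SNR $10$. A whole-file placement leaves at least ten files to the BS. Their total popularity is at least $0.306$ and their BER exceeds $0.0232$, so the average BER exceeds $7\times10^{-3}$.

For long files, cache half of each file and use the BS only when its SNR exceeds the median $10\ln2$. The argument of Appendix \ref{a:long} and the bound $\eps(x)\le e^{-x}/2$ give
\[
\bar p_\infty\le\frac{2^{-11}}{22}+W(1,10)<2.3\times10^{-5}.
\]

\section{Conclusion}\label{s:con}
Under independent Rayleigh block fading, with uncoded segments and an adaptive delivery order, the diversity order of a file is $\min_kka_k$. Given enough helpers and segments, order $d$ therefore costs about $d\ln d$ cached segments, and prediction over about $\sqrt d$ slots reduces this to $O(d)$. Once files are long enough, a fixed library no longer has to trade the number of protected files against their diversity order. The exact optimum at finite SNR and finite file length remains open, as does the case of fading that is correlated in time.

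\appendices
\section{Proof of Lemma \ref{l:stop}}\label{a:stop}
The largest SNR in $S$ has distribution function $G(x)=(1-e^{-bx/\rho})^a$. Since $a=1$ or $b=1$, we have $G(x)\le b(x/\rho)^a$, and the ratio of the two sides tends to one when $x=o(\rho)$. Also, $|\eps'(x)|=e^{-x}/(2\sqrt{\pi x})$. For $0<u\le\frac12$, put $x_u=\eps^{-1}(u)$. Then
\begin{equation}\label{e:g}
g(u):=\E\min\{Z,u\}=\int_0^u\Pr(Z>z)\,dz=\int_{x_u}^\infty G(x)|\eps'(x)|\,dx.
\end{equation}
For $u=\frac12$, dominated convergence gives $w_1\sim bW(1,a)$.

Now let $\ln(1/u)\sim s\ln\rho$ for a constant $s>0$, so that $x_u\sim s\ln\rho$. Under the probability density $|\eps'(x)|/u$ on $[x_u,\infty)$, the excess $y=x-x_u$ has density proportional to $e^{-y}/\sqrt{x_u+y}$. Its ratio to $e^{-y}$ is decreasing, so the excess is stochastically smaller than a standard exponential variable $Y$. Hence
\[
uG(x_u)\le g(u)\le ub\rho^{-a}\,\E(x_u+Y)^a.
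\]
The two bounds are asymptotically equal, and therefore
\begin{equation}\label{e:gas}
g(u)\sim u\Pr(Z>u)\sim ub\left(\frac{s\ln\rho}\rho\right)^a.
\end{equation}
Part (a) follows by induction, taking $u=w_k$ and $s=ka$. Part (b) follows from \eqref{e:gas} and the identity $\E[Z;\,Z\le u]=g(u)-u\Pr(Z>u)$.

For (c), we have $U(t,1)=tw_1$, and we set $U(k-1,k)=0$. For $t\ge k\ge2$, the first slot is either used or skipped, so
\begin{align*}
U(t,k)&=\E\min\{Z+U(t-1,k),\ U(t-1,k-1)\}\\
&=U(t-1,k)+g\big(U(t-1,k-1)-U(t-1,k)\big).
\end{align*}
By induction on $t$, and since $w_k=o(w_{k-1})$, the argument of $g$ is asymptotic to $\binom{t-1}{k-1}w_{k-1}$. By \eqref{e:gas}, the last term is asymptotic to $\binom{t-1}{k-1}w_k$. Pascal's identity completes the induction.

\section{Proof of Theorem \ref{t:ber}}\label{a:ber}
\emph{Lower bound.} Fix any policy. Just before the last $\kappa$ slots, $\kappa$ segments are undelivered, so the largest undelivered index $j$ is at least $\kappa$. This index is independent of the remaining SNRs. Conditionally on the past, the expected BER of segment $j$ is thus at least $w_\kappa(S_j)$. Since $n_j\le n_\kappa$ and $\beta\ge1$, the variable $Z(S_j)$ is stochastically at least $Z(S_\kappa)$. By \eqref{e:w}, $w_\kappa(S_j)\ge w_\kappa(S_\kappa)$.

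\emph{Upper bound.} Run Algorithm \ref{alg}. Say that a segment \emph{declines} a slot if it is examined but not sent. An undelivered segment $k$ declines exactly when a segment of lower index is sent. After $r$ declines, its threshold is therefore $w_{k-1-r}(S_k)$, and it declines at most $k-1$ times.

Fix $k$ and slots $t_1<\dots<t_{r+1}$, where $0\le r\le k-1$, and omit the argument $S_k$. Consider the event that segment $k$ declines exactly the slots $t_1,\dots,t_r$ and is sent in $t_{r+1}$. The BER of this segment, multiplied by the indicator of this event, is at most
\begin{equation}\label{e:tuple}
Z_{t_{r+1}}\mathbf 1\{Z_{t_{r+1}}\le w_{k-1-r}\}\prod_{i=1}^r\mathbf 1\{Z_{t_i}>w_{k-i}\}.
\end{equation}
By independence across slots and Lemma \ref{l:stop}(b), the expectation of \eqref{e:tuple} is
\[
(1+o(1))\,\frac{w_k}{w_{k-r}}\,\E[Z;\,Z\le w_{k-1-r}]=
\begin{cases}o(w_k),&r<k-1,\\(1+o(1))w_k,&r=k-1.\end{cases}
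\]
There are finitely many tuples of slots, so segment $k$ contributes $O(w_k(S_k))$. If $k\ne\kappa$, then either $ka_k>d$, or $ka_k=d$ and $a_k>a_\kappa$. In both cases Lemma \ref{l:stop}(a) gives $w_k(S_k)=o(w_\kappa(S_\kappa))$.

It remains to consider segment $\kappa$ and the tuples $t_1<\dots<t_\kappa$. Exactly $\binom m\kappa$ of them have $t_1>L-m$. We show that the others are negligible. Let $t_1\le L-m$. Then $m<L$, and there is a source $j^*\in S_{m+1}\setminus S_\kappa$.

All thresholds exceed a fixed negative power of $\rho$. Hence there is a constant $c$ such that a segment can decline only if all its sources have SNR below $c\ln\rho$. If no segment declines before $t_1$, the first $t_1-1$ slots carry the $t_1-1$ segments of highest index. Segment $m+1$ is not among them, so it must decline slot $t_1$ for segment $\kappa$ to be examined there. The event under consideration thus implies
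\[
X_{j^*,t_1}<c\ln\rho\qquad\text{or}\qquad X_{j,t}<c\ln\rho\ \text{ for some $j$ and some $t<t_1$}.
\]
This condition has probability $o(1)$. It is independent of \eqref{e:tuple}, which involves only sources in $S_\kappa$ and slots from $t_1$ on. The tuple therefore contributes $o(w_\kappa(S_\kappa))$. This proves \eqref{e:sandwich}, and Lemma \ref{l:stop}(a) gives \eqref{e:order}.

Finally, if $S_\kappa=\{0\}$, then segments $\kappa,\dots,L$ all come from the BS. Thus $m=L$ and $V\ge U(L,\kappa)$. The last assertion follows from \eqref{e:sandwich} and Lemma \ref{l:stop}(a) and (c).

\section{Proof of Theorem \ref{t:price}}\label{a:price}
By Theorem \ref{t:ber}, a file has order at least $d$ if and only if $a_k\ge\lceil d/k\rceil$ for all $k\le L$. For $k\ge d$ this always holds. For $k<d$ the right-hand side is at least two, so the condition is equivalent to $n_k\ge\lceil d/k\rceil$. Together with $a_1\le N$, this proves that \eqref{e:region} is necessary.

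Conversely, assume \eqref{e:region}. Take exactly the required copies, list those of each segment consecutively, and deal the list cyclically to the helpers. Each segment has at most $N$ copies, so they reach distinct helpers. The list has at most $NC$ entries, so no helper receives more than $C$.

For \eqref{e:div}, use $\lceil d/k\rceil=1+\lfloor(d-1)/k\rfloor$ and Dirichlet's formula \cite[Theorem 3.3]{apostol},
\[
\sum_{k\le x}\left\lfloor\frac xk\right\rfloor=\sum_{n\le x}\tau(n)=x\ln x+(2\gamma_{\rm E}-1)x+O(\sqrt x).
\]

\section{Proof of Theorem \ref{t:greedy}}\label{a:greedy}
Let $\mathbf n^0$ be the coordinatewise smallest vector of copy numbers that clears all levels before $(\kappa,a)$. This is what the greedy procedure has given to each file when it stops, so $R=NC-F\sum_kn_k^0$. The vector is nonincreasing, because $(k-1,a')$ precedes $(k,a')$. Its entries are at most $N$, because every level $(k,a')$ before $(1,N)$ has $a'<N$. Moreover, $n_k^0\ge a+1$ for $k<\kappa$, while $n_\kappa^0=a$ if $a\ge2$ and $n_\kappa^0=0$ if $a=1$.

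If $(\kappa,a)=(1,N)$, Theorem \ref{t:ber} gives $V=\Theta(\rho^{-N})$ for $\mathbf n^0$. No placement has smaller order, since none clears $(1,N)$. Assume from now on that $(\kappa,a)$ precedes $(1,N)$, and write $W=W(\kappa,a)$. Then $a<N$. Also, $R<F$ if $a\ge2$, and $R<2F$ if $a=1$. Define a nonincreasing function $\phi$ on the nonnegative integers by
\[
(\phi(0),\phi(1),\phi(2),\dots)=\begin{cases}(1,0,0,\dots),&a\ge2,\\(\theta,1,0,\dots),&a=1.\end{cases}
\]

\emph{Lower bound.} There are finitely many placements, so it suffices to treat a fixed one. If some file fails to clear an earlier level, its value $V_i$ satisfies $V_i/W\to\infty$. Otherwise, the sorted copy vector of each file $i$ dominates $\mathbf n^0$. Let $s_i$ be its number of excess copies, so that $\sum_is_i\le R$. We claim that
\begin{equation}\label{e:phi}
V_i\ge(\phi(s_i)-o(1))W.
\end{equation}
Indeed, if $\phi(s_i)>0$, the first level that the file does not clear is $(\kappa,a)$. Then \eqref{e:sandwich} and $\beta\ge1$ give $V_i\ge(1-o(1))W$. If in addition $a=1$ and $s_i=0$, then $S_\kappa=\{0\}$, and Theorem \ref{t:ber} gives $V_i\sim\theta W$.

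To minimize $\sum_iq_i\phi(s_i)$, we may take $s_i\le1$ when $a\ge2$, and $s_i\le2$ when $a=1$. Since $\phi$ is nonincreasing, we may also take $\sum_is_i=R$ and, by rearrangement, $s_1\ge\dots\ge s_F$. This yields the sums in (a) and (b). They are positive by the bounds on $R$.

\emph{Upper bound.} In the stated placements, segment $\kappa$ has at most $a+1\le N$ copies, so the copy vectors remain sorted and feasible. A file with $n_\kappa=a+1$ clears $(\kappa,a)$ and has $V=o(W)$. A file with $n_\kappa=0$ has $V\sim\theta W$.

For a file with $n_\kappa=a$, either $\kappa=L$, or $S_{\kappa+1}=\{0\}$, or $S_{\kappa+1}$ contains the helper that follows $S_\kappa$ in cyclic order. That helper is not in $S_\kappa$, because $a<N$. In all three cases $m=\kappa$, and \eqref{e:sandwich} gives $V\sim W$. Hence \eqref{e:phi} is tight for every file.

\section{Proof of Proposition \ref{p:long}}\label{a:long}
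The law of $\Delta$ has no atoms, so $\mu(NM-\sum_ix_i)=0$. Fix a placement and a policy, and let $I_{i,t}$ indicate that slot $t$ of file $i$ is served by a helper. The BER in that slot is at least $Z_t(\{0\})-I_{i,t}\Delta_t$. Moreover,
\[
q_iI_{i,t}\Delta_t\le(q_i\Delta_t-\mu)^++\mu I_{i,t},\qquad\sum_{i,t}\E I_{i,t}\le NML.
\]
The average BER is thus at least $\E Z(\{0\})-\sum_i\E(q_i\Delta-\mu)^+-\mu NM=\bar p_\infty$.

For the stated placement, serve file $i$ from the strongest helper when $q_i\Delta_t>\mu$, and from the BS otherwise. Once this rule selects a source with no segment left, finish in any order. If the rule could always be followed, the average BER would be $\bar p_\infty$.

The rule selects the BS with probability $\pi_0=1-x_i$ and helper $j$ with probability $\pi_j=x_i/N$. Source $j$ starts with at least $\pi_jL-1$ segments, and a source with $\pi_j=0$ is never selected. By Chebyshev's inequality, the probability that source $j$ is selected too often by slot $t$ is at most $L/(\pi_j(L-t)-1)^2$ whenever $\pi_j(L-t)>1$. We use this bound when $L-t\ge2\sqrt L/\pi_j$, and the bound one otherwise. Summing over $t$ and $j$ shows that the expected number of slots in which the rule is not followed is $O(\sqrt L)$. Each such slot has BER at most $\frac12$, which proves the claim.

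\section{Proof of Theorem \ref{t:pred}}\label{a:pred}
\subsection{Lower bound}
Suppose that $V\le\rho^{-d+o(1)}$. The file has at most $1+\sum_kn_k$ sources. If all of them have SNR at most one in the first slot, that slot has BER at least $\eps(1)$. Hence $\sum_kn_k\ge d-1$.

Put $\lambda=\ell(\ell+1)/2$, and fix an integer $k$ with $1\le k<d-\lambda$. Then $k+\ell\le L$. Let $s=L-k+1$ be the first of the last $k$ slots. Let $\mathcal R_t$ be the set of undelivered segments at the start of slot $t$. Given the policy's randomness, $\mathcal R_t$ is determined by the SNRs of the slots up to $t+\ell-1$.

The set $\mathcal R_{s-\ell}$ has $k+\ell$ elements, so it contains a set $T_0$ of $\ell+1$ segments with index at least $k$. Only one segment is sent per slot. We can therefore choose successively, by a fixed rule, sets
\[
T_i\subseteq T_{i-1}\cap\mathcal R_{s-\ell+i},\qquad|T_i|=\ell+1-i\qquad(1\le i\le\ell).
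\]
Put $T_i=T_\ell$ for $i>\ell$. Each $T_i$ is determined by the slots before $s+i$.

For $0\le i<k$, let $E_i$ be the event that all sources of all segments in $T_i$ have SNR at most one in slot $s+i$. Given the earlier slots, $E_i$ has probability at least $(1-e^{-1/\rho})^{a_k|T_i|}$. Since $\sum_{i<k}|T_i|\le k+\lambda$,
\[
\Pr(E_0\cap\dots\cap E_{k-1})\ge(1-e^{-1/\rho})^{a_k(k+\lambda)}.
\]
The single segment in $T_\ell$ belongs to every $T_i$ and is sent in one of the slots $s,\dots,L$. On this event, its BER is at least $\eps(1)$. Thus $a_k\ge d/(k+\lambda)>1$, and so $n_k=a_k$. If $\lambda+1<d$, it follows that
\[
\sum_kn_k\ge\sum_{j=\lambda+1}^{d-1}\frac dj\ge d\ln\frac d{\lambda+1}\ge d\ln\frac d{(\ell+1)^2}.
\]
If $\lambda+1\ge d$, the logarithmic bound is zero and there is nothing to prove.

\subsection{Upper bound}
For $\ell\le2$, the bound follows from $A_L(d)\le d\ln d+2d$. Let $\ell\ge3$, and put
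\[
h=\min\left\{\lfloor(\ell+1)/4\rfloor,\ \lfloor\sqrt d\rfloor\right\}.
\]

\emph{Placement.} Divide the segments into three classes.
\begin{itemize}
\item There are $3h$ \emph{heavy} segments, with pairwise disjoint sets of $\lceil d/h\rceil$ helpers.
\item There are $3h^2$ \emph{light} segments, with pairwise disjoint sets of $\lceil d/h^2\rceil$ helpers.
\item The others are \emph{plain} and are numbered $j=1,2,\dots$. Plain segment $j$ has $\lceil d/(h^2+j)\rceil$ copies if $h^2+j<d$, and is uncached otherwise. In either case it has at least $d/(h^2+j)$ sources.
\end{itemize}
Each of the first two classes uses at most $6d$ copies, and together they have at most $6d$ segments. The placement therefore exists when $N,L\ge6d$. The plain segments use at most $d\ln(d/h^2)+d$ copies. Since $h\ge\min\{(\ell+1)/8,\sqrt d/2\}$, the total is at most
\[
d\ln^+\frac d{(\ell+1)^2}+(13+\ln64)\,d,
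\]
and $13+\ln64<18$.

\emph{Reduction.} Call the pair $(j,t)$ \emph{faded} if $X_{j,t}<d\ln\rho$. Call a segment \emph{blocked} in a slot if all its sources are faded in that slot. An unblocked segment has BER at most $\rho^{-d}$, and the probability of $d$ or more faded pairs is $O((\ln\rho/\rho)^d)$. It thus suffices to give a policy that never sends a blocked segment when fewer than $d$ pairs are faded. If a prescribed move is impossible, the policy finishes arbitrarily.

Assume that fewer than $d$ pairs are faded. By disjointness of the source sets,
\begin{itemize}
\item[(H)] there are fewer than $h$ blocked pairs (heavy segment, slot);
\item[(L)] there are fewer than $h^2$ blocked pairs (light segment, slot).
\end{itemize}

\emph{Phase 1: while plain segments remain.} Send the unblocked plain segment with the largest number. If there is none, send an unblocked light segment. By (L), this fallback is available the first $h^2$ times it is needed, since more than $2h^2$ light segments remain each time.

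Suppose it were needed once more, and let $j$ be the smallest number of an undelivered plain segment at that time. Segment $j$ was blocked in these $h^2+1$ slots, and also in the $j-1$ slots that carried plain segments $1,\dots,j-1$. This requires at least $d$ faded pairs, a contradiction. Phase 1 therefore leaves at least $2h^2$ light segments and all heavy segments.

\emph{Phase 2: while light segments remain.} Among the unblocked light segments, send one that is blocked most often in the next $\ell$ slots. If all remaining light segments are blocked, call the slot a \emph{stall} and send an unblocked heavy segment. By (H), this is possible in the first $2h-1$ stalls. We show that there are at most $2h-2$ stalls.

By (L), at most $h-1$ stalls occur while $h$ or more light segments remain. Suppose that $h$ stalls occur while fewer than $h$ remain. Let $t_0$ be the slot of the $h$th such stall, and let $v$ be a light segment that is undelivered at $t_0$. Fewer than $h$ light segments are sent between these stalls, so all of them lie in the window
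\[
J_0=\{t_0-2h+1,\dots,t_0\}.
\]
Thus $v$ is blocked at least $h$ times in $J_0$. By the end of slot $t_0$, Phase 2 has lasted at least $(2h^2-h+1)+h>2h^2$ slots. Hence the $h$ disjoint windows $J_i=J_0-2hi$, for $0\le i<h$, all lie in Phase 2.

By (L), $v$ cannot be blocked $h$ or more times in every one of these windows. For $h=1$ this is already a contradiction. For $h\ge2$, there is an $i$ such that $v$ is blocked at least $h$ times in $J_i$ and fewer than $h$ times in the preceding window $J_{i+1}$.

Since $\ell\ge4h-1$, all of $J_i$ is visible from every slot of $J_{i+1}$. In each of the more than $h$ slots of $J_{i+1}$ in which $v$ was unblocked, the policy preferred another light segment to $v$. That segment must have been blocked at least $h$ times in the visible slots. These segments are distinct, which contradicts (L).

\emph{Phase 3: only heavy segments remain.} Their number $r$ satisfies $h<r\le3h\le\ell+1$, so all $r$ remaining slots are visible. The $r$ cyclic assignments of these segments to these slots have no (segment, slot) pair in common. By (H), one of them contains no blocked pair, and the policy follows it. This completes the proof.

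\end{document}
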